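# Identifying Mixtures of Bayesian Networks with One Oracle Call

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-mixture of Bayesian networks describes a population of $k$ hidden classes that share a directed acyclic graph (DAG) but have different parameters. Recovering these parameters makes it possible to adjust for the confounding caused by the class. Gordon, Mazaheri, Rabani and Schulman showed how to recover them on a known DAG of degree $\Delta$ with $n=\Omega(N\Delta^4)$ vertices. Their algorithm makes $O(n2^{\Delta^2})$ calls to an oracle that identifies mixtures of product distributions on $N$ variables, and then "aligns" and "unzips" the answers. We give a short proof of their theorem that needs neither procedure. The oracle is called once, and everything else comes from linear systems.

## 1 Introduction

When data from several populations are pooled, the population behind each record can influence every measurement. If it is not recorded, it confounds all pairs of variables, and graphical criteria cannot identify causal effects. A confounder with few states, however, may be recoverable from the statistics of the observed variables. Once its joint distribution with them is known, it can be adjusted for as if it had been observed.

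Gordon, Mazaheri, Rabani and Schulman (2023), henceforth GMRS, proved that this recovery is possible in large sparse networks. They condition on Markov boundaries to create many mixtures of product distributions and solve each one separately. Most of their proof is spent reassembling the answers, which label the populations inconsistently and are conditioned on the wrong variables.

This paper shows that one answer is enough. The variables of the first product mixture can serve as proxies for the hidden population, first for one another and then for the rest of the network.

### 1.1 Problem Statement

Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $n$ observable variables, and let $U\in[k]$ be a hidden *source*. Write $\mathcal P_u=\mathcal P(\,\cdot\mid U=u)$. The distribution of $\mathbf V$ is a *$k$-MixBND* on $\mathcal G$ if

$$\mathcal P(\mathbf v)=\sum_{u=1}^k\mathcal P(u)\,\mathcal P_u(\mathbf v),\qquad \mathcal P_u(\mathbf v)=\prod_{Y\in\mathbf V}\mathcal P_u\big(y\mid \mathrm{pa}(Y)\big),$$

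where $\mathrm{pa}(Y)$ is the assignment to the parents of $Y$. When $\mathcal G$ has no edges, it is a *$k$-MixProd*. To *identify* the mixture is to compute all the parameters $\mathcal P(u)$ and $\mathcal P_u(y\mid\mathrm{pa}(Y))$ from the distribution of $\mathbf V$, up to one permutation of $[k]$.

**Assumptions.** We work in the setting of GMRS.

1. *A $k$-MixProd oracle on $N$ variables is available.* Call a $k$-MixProd *non-degenerate* if its distribution determines its parameters up to a permutation of $[k]$. The oracle returns the parameters of a non-degenerate instance. The number $N$ is the $N_{\mathrm{mp}}$ of GMRS, and we assume no relation between $N$ and $k$.

2. *The observables are binary, and $\mathcal P(u,\mathbf v)>0$ for all $u$ and $\mathbf v$.* GMRS invoke positivity in their Section 3.2.1 and Appendix C.

3. *There are $k$ sources.* If only an upper bound is given, read $k$ as the number of sources that the oracle returns.

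4. *The graph is known and sparse.* Its skeleton has maximum degree at most $\Delta$. Faithfulness is not required, so $\mathcal G$ may be a common supergraph of the graphs of the sources.

5. *The product mixtures obtained by conditioning are non-degenerate.* Like GMRS, we choose $N$ vertices with disjoint Markov boundaries, called centers. Each assignment to these boundaries leaves a $k$-MixProd on the centers, and we assume that it is non-degenerate. These are the instances with which the algorithm of GMRS may begin, since it picks its first assignment arbitrarily. Appendix A covers the narrower reading in which only the instances met in one fixed execution of their algorithm are non-degenerate.

### 1.2 Summary of contributions

**Theorem 1.** *Under Assumptions 1–5, a $k$-MixBND on $n\ge N(\Delta^4+1)$ vertices can be identified with one call to the $k$-MixProd oracle.*

This implies Theorem 1 of GMRS, who assume $n\ge N(\Delta+1)^4$ and make $O(n2^{\Delta^2})$ calls.

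The proof applies one lemma twice. The lemma says that the components of a non-degenerate product mixture remain linearly independent when any one variable is deleted. The remaining variables can therefore be used to split the probability of an event among the sources. The first application finds the behavior of each center under every assignment to its boundary. The second finds the joint distribution of $U$, any vertex, and its parents.

Because sources are labeled only once, the proof needs no alignment variables, alignment spanning tree or good collection of runs. Because the conditioning is summed out, it needs no Bayesian unzipping, topological recursion or bound on depth.

**Organization.** Section 2 chooses the centers, and Section 3 completes the proof of Theorem 1. The proof does not use the appendices, which complete the comparison with GMRS. Appendix A treats the narrower reading of Assumption 5, and Appendix B bounds the effect of statistical error. Appendix C discusses the detailed form in which GMRS state their result, and shows that its auxiliary bound on depth is false.

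### 1.3 Background

Non-degeneracy of product mixtures is well studied. It holds generically when $N\ge2\lceil\log_2k\rceil+1$ (Allman et al., 2009). It also holds when $N\ge 2k-1$ and every variable is *separated*, meaning that its $k$ conditional means are distinct. Gordon et al. (2024) give an oracle for the separated case. Our proof uses neither result and applies in both regimes.

The closest work is GMRS, from which we take the notions of runs and centers and the greedy choice of centers. Earlier, Anandkumar et al. (2012) used conditioning to reduce mixtures of Markov random fields to product mixtures. They keep the labels consistent by using an isolated vertex as a fixed reference. Our centers play that role without being isolated.

The two ingredients of our lemma are known. Recovering a hidden variable by inverting the conditional distribution of a proxy is the matrix adjustment, or effect restoration, described by Pearl (2010) and Kuroki and Pearl (2014). Gordon et al. (2024) use the same linear step to extend a product mixture to further variables. The rank condition is a standard necessary condition for uniqueness of a tensor decomposition (Liu and Sidiropoulos, 2001; see Domanov and De Lathauwer, 2013, Theorem 1.14). We prove both facts below. Our contribution is the observation that, with disjoint boundaries, they carry a single oracle answer to the whole network.

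**Other related work.** Allman et al. (2015) use Kruskal's theorem to identify small networks with a hidden common parent. Saha et al. (2026) follow a tensor decomposition with regressions, in a model whose proxies are independent given the confounder alone. Mazaheri et al. (2023) study the case of an unknown graph, and use the alignment procedure of GMRS.

### 1.4 Notation

Write $\mathrm{PA}(Y)$ and $\mathrm{CH}(Y)$ for the parents and children of $Y$. The *family* of $Y$ is $F(Y)=\{Y\}\cup\mathrm{PA}(Y)$. The *block* $B(Y)$ is the union of all families that contain $Y$, and the *Markov boundary* is $\mathrm{MB}(Y)=B(Y)\setminus\{Y\}$. The boundary consists of the parents, the children and the children's other parents, so $|\mathrm{MB}(Y)|\le\Delta^2$. For a set $\mathbf J$, put $\mathrm{MB}(\mathbf J)=\bigcup_{X\in\mathbf J}\mathrm{MB}(X)$.

Lowercase letters denote assignments. The restrictions of an assignment $e$ to $\mathrm{MB}(Y)$ and $\mathrm{PA}(Y)$ are $\mathrm{mb}^e(Y)$ and $\mathrm{pa}^e(Y)$.

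The factors of $\mathcal P_u(\mathbf v)$ that involve $Y$ involve only $B(Y)$. Hence, whenever $e$ assigns a set that contains $\mathrm{MB}(Y)$ but not $Y$,

$$\mathcal P_u(y\mid e)=\mathcal P_u\big(y\mid\mathrm{mb}^e(Y)\big).\tag{1}$$

## 2 Setting up a $k$-MixProd run

### 2.1 Runs

Suppose that $e$ assigns a set that contains $\mathrm{MB}(\mathbf J)$ and is disjoint from $\mathbf J$. The chain rule and (1) give, for every assignment $\mathbf x$ to $\mathbf J$,

$$\mathcal P_u(\mathbf x\mid e)=\prod_{X\in\mathbf J}\mathcal P_u\big(x\mid\mathrm{mb}^e(X)\big).\tag{2}$$

**Definition 2 (Run).** A *run* is a pair $(\mathbf I,c)$, where $\mathbf I\subseteq\mathbf V$ is disjoint from $\mathrm{MB}(\mathbf I)$ and $c$ is an assignment to $\mathrm{MB}(\mathbf I)$. By (2), $\mathcal P(\mathbf I\mid c)$ is a $k$-MixProd with weights $\mathcal P(u\mid c)$. The run is *non-degenerate* if this mixture is.

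### 2.2 Finding centers

**Lemma 3.** *If $n\ge N(\Delta^4+1)$, a greedy search finds vertices $X_1,\dots,X_N$ with pairwise disjoint blocks.*

*Proof.* Join two vertices when they lie in a common family. In this graph the blocks are the closed neighborhoods, and all degrees are at most $\Delta^2$. So at most $1+\Delta^2+\Delta^2(\Delta^2-1)=\Delta^4+1$ vertices lie within distance two of any vertex. Pick an unmarked vertex, mark every vertex within distance two of it, and repeat. This can be done $N$ times. The chosen vertices are pairwise at distance at least three, so their blocks are disjoint. ∎

Fix these *centers* $\mathbf X=\{X_1,\dots,X_N\}$ and let $\mathbf C=\mathrm{MB}(\mathbf X)$. For every assignment $c$ to $\mathbf C$, the pair $(\mathbf X,c)$ is a run. Assumption 5 says that these runs are non-degenerate.

## 3 Extending one run to the whole network

### 3.1 Unmixing an event

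**Lemma 4 (Unmixing).** *Let $(\mathbf I,c)$ be a non-degenerate run, let $Z\in\mathbf I$, and put $\mathbf J=\mathbf I\setminus\{Z\}$. Define*

$$A_{\mathbf x,u}=\prod_{X\in\mathbf J}\mathcal P_u\big(x\mid\mathrm{mb}^c(X)\big),\qquad \mathbf x\in\{0,1\}^{\mathbf J},\ u\in[k].$$

*Let $e$ assign a set that contains $\mathrm{MB}(\mathbf J)$ and is disjoint from $\mathbf J$, and suppose that $e$ agrees with $c$ on $\mathrm{MB}(\mathbf J)$. Then $z=(\mathcal P(u,e))_{u\in[k]}$ is the unique solution of*

$$Az=\big(\mathcal P(\mathbf x,e)\big)_{\mathbf x}.\tag{3}$$

*Proof.* By (2), $\mathcal P_u(\mathbf x\mid e)=A_{\mathbf x,u}$, so (3) is the law of total probability.

For uniqueness, suppose that $Ad=0$ with $d\ne0$. Put $\pi_u=\mathcal P(u\mid c)>0$ and $p_u=\mathcal P_u(Z=1\mid c)\in(0,1)$. By (2), the distribution of the run is

$$\mathcal P(\mathbf x,Z=1\mid c)=\sum_uA_{\mathbf x,u}\,\pi_up_u,\qquad \mathcal P(\mathbf x,Z=0\mid c)=\sum_uA_{\mathbf x,u}\,\pi_u(1-p_u).$$

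Replacing each $p_u$ by $p_u+td_u/\pi_u$ changes these sums by $\pm t(Ad)_{\mathbf x}=0$. For all small $t$ the new values lie in $(0,1)$. Thus infinitely many parameter settings give the same distribution, whereas non-degeneracy allows at most $k!$. ∎

The right side of (3) is observable. So once $A$ is known we can compute $\mathcal P(u,e)$, with the sources labeled as in the columns of $A$.

### 3.2 Recovering the parameters

*Proof of Theorem 1.* The algorithm has three steps.

**Step 1: call the oracle.** Apply it to the run $(\mathbf X,\mathbf 0)$, where $\mathbf 0$ sets all of $\mathbf C$ to zero. This fixes the labels of the sources and gives $\mathcal P_u(x_j\mid\mathrm{mb}^{\mathbf 0}(X_j))$ for all $j$ and $u$.

**Step 2: learn each center from the others.** For each $i$, consider every assignment $c$ to $\mathbf C$ that is zero outside $\mathrm{MB}(X_i)$. The blocks are disjoint, so $c$ is zero on the boundaries of all the other centers. Lemma 4 therefore applies to the run $(\mathbf X,\mathbf 0)$ with $Z=X_i$ and $e=(c,x_i)$, and its matrix is known from Step 1. Solving (3) gives $\mathcal P(u,c,x_i)$ for both values of $x_i$. By (1),

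$$\mathcal P_u\big(x_i\mid\mathrm{mb}^c(X_i)\big)=\frac{\mathcal P(u,c,x_i)}{\mathcal P(u,c,X_i=0)+\mathcal P(u,c,X_i=1)}.$$

We now know the distribution of every center, in every source, under every assignment to its boundary.

**Step 3: learn each family from the centers.** Let $Y\in\mathbf V$. A family that contains a center lies inside that center's block, so $F(Y)$ contains at most one center. Let $Z$ be this center, or any center if there is none.

For each assignment $e$ to $\mathbf C\cup F(Y)$, let $c$ be its restriction to $\mathbf C$. Lemma 4 applies to the run $(\mathbf X,c)$ with this $Z$ and $e$, and its matrix is known from Step 2. Solving (3) gives $\mathcal P(u,e)$. Summing over the values of $\mathbf C\setminus F(Y)$ gives $\mathcal P(u,y,\mathrm{pa}(Y))$. The weight $\mathcal P(u)$ is a marginal of this table, and $\mathcal P_u(y\mid\mathrm{pa}(Y))$ is a conditional of it. ∎

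**Cost.** Each system has size $2^{N-1}\times k$. Step 2 solves at most $N2^{\Delta^2+1}$ of them. Step 3 solves at most $n2^{|\mathbf C|+\Delta+1}$, where $|\mathbf C|\le N\Delta^2$, so the work is linear in $n$. The factor $2^{|\mathbf C|}$ already occurs in the worst-case sample size of GMRS, who post-select on an assignment to $\mathbf C$. The variant in Appendix A solves only $O(n2^{\Delta^2})$ systems.

## 4 Conclusion

On a large sparse graph, identifying a mixture of Bayesian networks requires decomposing only one product mixture. The rest is linear algebra and marginalization, so any improvement in the oracle's requirement $N$ carries over directly.

The argument uses the graph only through the degree bound, property (1), and the fact that a family lies in the block of each of its members. With cliques in place of families, it also recovers the clique marginals of every source in a positive mixture of Markov random fields, under the same non-degeneracy assumption.

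## Appendix A. Using fewer runs

An execution of the GMRS algorithm starts from one run on the centers. After renaming values, we may take it to be $(\mathbf X,\mathbf 0)$. For each non-center $Y$ and each assignment to $\mathrm{PA}(Y)$, the execution also uses one run

$$(\mathbf I_Y,c),\qquad \mathbf I_Y=\{Y\}\cup\big(\mathbf X\setminus\mathrm{MB}(Y)\big),\tag{4}$$

where $c$ extends the assignment to $\mathrm{PA}(Y)$. This is a run because $X\in\mathrm{MB}(Y)$ if and only if $Y\in\mathrm{MB}(X)$. Non-degeneracy of these runs alone suffices, if we replace the summation in Step 3 by the unzipping identity of GMRS.

**Theorem 5.** *Theorem 1 remains true if Assumption 5 is replaced by non-degeneracy of $(\mathbf X,\mathbf 0)$ and of the chosen runs (4). The algorithm makes one oracle call and solves $O(n2^{\Delta^2})$ linear systems.*

*Proof.* Perform Steps 1 and 2, which use only the run $(\mathbf X,\mathbf 0)$. Then apply Lemma 4 to each run (4) with $Z=Y$ and $e=(c,y)$, for both values of $y$. The matrices are known from Step 2, and there are at most $n2^{\Delta+1}$ systems. Normalizing gives $\mathcal P_u(y\mid\mathrm{mb}^c(Y))$.

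For every vertex $Y$, center or not, and every assignment to its parents, we now know $\mathcal P_u(y\mid m)$ for some extension $m$ of that assignment to $\mathrm{MB}(Y)$. Let $m_0$ and $m_1$ extend $m$ by $Y=0$ and $Y=1$. Cancelling the factors of $\mathcal P_u(\mathbf v)$ that do not involve $Y$ gives

$$\frac{\mathcal P_u(Y=1\mid m)}{\mathcal P_u(Y=0\mid m)}=\frac{\mathcal P_u(Y=1\mid\mathrm{pa}^m(Y))}{\mathcal P_u(Y=0\mid\mathrm{pa}^m(Y))}\prod_{W\in\mathrm{CH}(Y)}\frac{\mathcal P_u(w\mid\mathrm{pa}^{m_1}(W))}{\mathcal P_u(w\mid\mathrm{pa}^{m_0}(W))},$$

where $w$ is the value of $W$ in $m$. Process the vertices in reverse topological order. The product is then already known and positive, so the identity determines $\mathcal P_u(y\mid\mathrm{pa}^m(Y))$.

This gives every $\mathcal P_u$. Finally, $\mathcal P(u)=\mathcal P(u,\mathbf C=\mathbf 0)/\mathcal P_u(\mathbf C=\mathbf 0)$, and the numerator is known from Step 2. ∎

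## Appendix B. Analyzing statistical error

We return to the algorithm of Section 3. Let $\sigma$ be the largest number such that $\|Az\|_1\ge\sigma\|z\|_1$ for all $z$ and all matrices $A$ used in Steps 2 and 3. These matrices are injective by Lemma 4 and their columns are probability vectors, so $0<\sigma\le1$. Let $\rho=\min_{u,c}\mathcal P(u\mid c)$, where $c$ ranges over assignments to $\mathbf C$.

Write (3) as $Az=b$. Given estimates $\tilde A$ and $\tilde b$, choose $\tilde z\ge0$ to minimize $\|\tilde A\tilde z-\tilde b\|_1$.

**Lemma 6.** *Let $\varepsilon\le\sigma^2\rho/(48N^2)$. Suppose that the oracle returns probabilities with additive error at most $\varepsilon$, and that the entries of each $b$ are known with relative error at most $\varepsilon$. Then for every $Y$, the computed table $\mathcal P(u,y,\mathrm{pa}(Y))$ has $\ell_1$ error at most*

$$\eta=\frac{144N^2\varepsilon}{\sigma^2\rho}.$$

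*Each weight has error at most $\eta$, and $\mathcal P_u(y\mid\mathrm{pa}(Y))$ has error at most $\eta/\mathcal P(u,\mathrm{pa}(Y))$.*

*Proof.* Suppose that the probabilities defining $\tilde A$ have error at most $\delta$, where $\varepsilon\le\delta\le\sigma/(4N)$. The columns are product distributions, so each has $\ell_1$ error at most $2N\delta\le\sigma/2$. The true solution $z$ is nonnegative, and $\|z\|_1=\|b\|_1=\mathcal P(e)$. By the choice of $\tilde z$,

$$\frac\sigma2\|\tilde z-z\|_1\le\|\tilde A(\tilde z-z)\|_1\le2\|\tilde Az-\tilde b\|_1\le2(2N\delta+\varepsilon)\mathcal P(e).$$

Therefore

$$\|\tilde z-z\|_1\le\frac{12N\delta}{\sigma}\,\mathcal P(e).\tag{5}$$

Next we bound the error of a normalization. Let $\tilde p,\tilde q\ge0$ estimate $p,q>0$, and let $r=\tilde p/(\tilde p+\tilde q)$, with $r=1/2$ if both estimates vanish. Then $(p+q)r-p=r(q-\tilde q)-(1-r)(p-\tilde p)$, so

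$$\Big|r-\frac p{p+q}\Big|\le\frac{\max\{|p-\tilde p|,\,|q-\tilde q|\}}{p+q}.\tag{6}$$

In Step 2, apply (5) with $\delta=\varepsilon$. Here $\mathcal P(e)\le\mathcal P(c)$, and the denominator of the normalization is $\mathcal P(u,c)\ge\rho\mathcal P(c)$. By (6), the outputs have error at most $\delta'=12N\varepsilon/(\sigma\rho)$, and $\varepsilon\le\delta'\le\sigma/(4N)$.

In Step 3, apply (5) with $\delta=\delta'$ and sum over $e$. Since $\sum_e\mathcal P(e)=1$, the total error is at most $\eta$. Marginalizing does not increase it, and (6) gives the bound on the conditionals. ∎

The bound involves neither $n$ nor the depth of $\mathcal G$. The quantity $\sigma$ is explicit under the usual separation condition, by a test function of the kind used by Gordon et al. (2024).

**Lemma 7.** *Suppose that $N\ge k$ and that, for every $j$ and $c$, the $k$ numbers $\mathcal P_u(X_j=1\mid c)$ differ pairwise by at least $\zeta$. Then $\sigma\ge\zeta^{k-1}/k$.*

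*Proof.* Let $A$ be the matrix of a run $(\mathbf X,c)$ with one center deleted. Given $z$, choose $u$ with $|z_u|\ge\|z\|_1/k$. Give each source $w\ne u$ its own undeleted center $X_{j(w)}$, and put

$$h(\mathbf x)=\prod_{w\ne u}\big(x_{j(w)}-\mathcal P_w(X_{j(w)}=1\mid c)\big).$$

Then $|h|\le1$. Its mean is zero under each column $w\neq u$ of $A$, and has absolute value at least $\zeta^{k-1}$ under column $u$. Hence $\|Az\|_1\ge|h^{\mathsf T}Az|\ge\zeta^{k-1}\|z\|_1/k$. ∎

## Appendix C. Good collections and depth

In their Section 4, GMRS restate their result in terms of their own construction. They assert that there are $N$ centers of depth at most $3N$, and a *good* collection of $O(n2^{\Delta^2})$ runs. Our proof needs neither the depth bound nor the collection. For completeness, we record which part of this statement holds.

In their basic definition, a collection is good if it meets three conditions:

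1. Every run has at least $N$ variables.
2. Every vertex occurs in a run under every assignment to its parents.
3. The runs form a connected graph, where two runs are adjacent if they share a vertex, give its boundary the same assignment, and the vertex is separated under that assignment.

Such a collection exists by their argument, which takes $N\ge2$ and centers that are separated under each boundary assignment. Take the runs (4) together with the runs $(\mathbf X,c)$ for the assignments $c$ of Step 2. There are at most $n2^\Delta+N2^{\Delta^2}$ of them. The first condition holds because $\mathrm{MB}(Y)$ contains at most one center, and the second holds by construction. Each run (4) contains some center $X_j$, so it is adjacent to the run $(\mathbf X,c)$ that matches it on $\mathrm{MB}(X_j)$ and is zero elsewhere. That run equals $(\mathbf X,\mathbf 0)$ or is adjacent to it through any other center.

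The depth bound serves to limit the growth of errors during unzipping. The depth of a vertex is the length of a shortest directed path to it from a parentless vertex.

**Observation 8.** *For every $N\ge2$ there are arbitrarily large DAGs of maximum degree $7$ in which any $N$ vertices with disjoint Markov boundaries include one of depth greater than $3N$.*

*Proof.* Take a path $V_0\to V_1\to\dots\to V_{7\ell-1}$. For each $0\le s<\ell$, add a sink $W_s$ with parents $V_{7s},\dots,V_{7s+6}$. The families $F(W_s)$ partition the vertices, and every member of $F(W_s)$ has depth at least $7s$. Two members of the same family have the other six in both of their boundaries. So $N$ vertices with disjoint boundaries lie in $N$ different families, and one of them has depth at least $7(N-1)>3N$. ∎

The depth clause therefore cannot be kept. The identification theorem is unaffected, and Lemma 6 controls the error without it.
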